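# MAX-PLUS-ALGEBRAIC PROBLEMS AND THE EXTENDED LINEAR COMPLEMENTARITY PROBLEM — A DIRECT REDUCTION TO THE LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Schutter, Heemels and Bemporad proved that an Extended Linear Complementarity Problem (ELCP) with bounded surplus variables can be rewritten as a standard Linear Complementarity Problem (LCP). Their argument passes through a mixed integer problem. We give a direct proof of a few lines, in which each inequality is paired with one nonnegative multiplier. No bounds are used, so the result holds for every ELCP. For an ELCP in inequality form with $n$ variables, $p$ inequalities and $m$ index sets, the LCP has order $p+m+n+1$ instead of $3p+2n+m$, and a linear map takes its solution set onto that of the ELCP.

**Keywords:** complementarity problems, max-plus algebra, discrete event systems, mathematical programming

## 1. INTRODUCTION

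Equations built from maximization and addition describe discrete event systems that are governed by synchronization (Baccelli *et al.*, 1992). Prescribing the maximum of several affine functions means imposing a group of linear inequalities and asking that one of them be tight. The Extended Linear Complementarity Problem (ELCP) of De Schutter and De Moor (1995) is the general problem of this kind.

De Schutter, Heemels and Bemporad (2002*a*, Theorem 3) showed that an ELCP can be rewritten as a standard Linear Complementarity Problem (LCP) if its surplus variables are bounded over the feasible set. The journal paper (De Schutter *et al.*, 2002*b*) has the same hypothesis. Their proof first uses the bounds to tie each surplus variable to a binary variable. It then converts the binary conditions, the inequalities and the free variables of this mixed integer problem, in turn, into complementarity form. Reductions to the LCP are also known for special cases, such as the vertical LCP (Mohan *et al.*, 1996).

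In this note we dispense with the mixed integer problem. In an LCP, a positive variable already forces its partner to vanish. So it suffices to give each surplus variable a partner, and to require that the partners in each group add up to at least 1. This proves the theorem for every ELCP, bounded or not.

Such multipliers are a known device in nonlinear programming. Kirjner-Neto and Polak (1998) use convex weights to express that one of several inequalities holds. Burdakov *et al.* (2016) force components of a vector to vanish by means of complementary continuous variables whose sum is bounded from below. From (De Schutter *et al.*, 2002*a*) we keep the incidence matrix of the groups and the use of a dummy partner for an ordinary inequality. Our contribution is the observation that these ingredients give a square standard LCP at once. We know of no earlier statement of this reduction for the general ELCP.

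Section 2 fixes the definitions, and Section 3 contains the theorem and its proof. The later sections are not needed for that proof: Section 4 discusses the mixed integer and quadratic programming formulations, and Section 5 compares the two reductions.

## 2. BACKGROUND MATERIAL

Vector inequalities are componentwise. We write $\mathbf I$ for an identity matrix and $\mathbf 1$ for a column of ones.

### 2.1 *The LCP*

An LCP of order $N$ has data $\mathbf M\in\mathbb R^{N\times N}$ and $\mathbf q\in\mathbb R^N$. A vector $\mathbf z\in\mathbb R^N$ is a solution if

$$\mathbf w=\mathbf M\mathbf z+\mathbf q,\qquad \mathbf w,\mathbf z\geqslant\mathbf 0,\qquad \mathbf w^T\mathbf z=0 . \tag{1}$$

All terms of $\mathbf w^T\mathbf z$ are then nonnegative, so $z_i>0$ implies $w_i=0$. A standard reference is (Cottle *et al.*, 1992).

### 2.2 *The ELCP*

An ELCP in inequality form has data $\mathbf A\in\mathbb R^{p\times n}$, $\mathbf c\in\mathbb R^p$ and index sets $\phi_1,\ldots,\phi_m\subseteq\{1,\ldots,p\}$, which may overlap. A vector $\mathbf x\in\mathbb R^n$ is a solution if

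$$\mathbf A\mathbf x\geqslant\mathbf c, \tag{2}$$

$$\sum_{j=1}^m\ \prod_{i\in\phi_j}(\mathbf A\mathbf x-\mathbf c)_i=0 . \tag{3}$$

The numbers $(\mathbf A\mathbf x-\mathbf c)_i$ are the *surplus variables*. Under (2) they are nonnegative, so (3) says exactly that *every $\phi_j$ contains an index with zero surplus*.

*Remark 1.* The general ELCP also allows equations $\mathbf B\mathbf x=\mathbf d$. An equation $(\mathbf B\mathbf x)_k=d_k$ is the same as the inequality $(\mathbf B\mathbf x)_k\geqslant d_k$ together with an index set containing that inequality alone. Hence (2)–(3) covers all ELCPs, with each equation adding one to both $p$ and $m$. The same convention is used in (De Schutter *et al.*, 2002*a*).

### 2.3 *Max-plus equations as ELCPs*

In the max-plus algebra one writes $\alpha\oplus\beta=\max(\alpha,\beta)$ and $\alpha\otimes\beta=\alpha+\beta$, and for matrices $(\mathbf P\otimes\mathbf Q)_{ij}=\max_k(p_{ik}+q_{kj})$. Let $f_1,\ldots,f_r$ be real affine functions. Then $f_1(\mathbf x)\oplus\cdots\oplus f_r(\mathbf x)=\gamma$ holds exactly when $f_i(\mathbf x)\leqslant\gamma$ for all $i$, with equality for some $i$. A finite system of such equations is therefore an ELCP with one index set per equation.

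## 3. A DIRECT LINK BETWEEN THE LCP AND THE ELCP

Let $\mathbf S\in\mathbb R^{m\times p}$ be the incidence matrix of the index sets, so that $(\mathbf S\mathbf y)_j=\sum_{i\in\phi_j}y_i$. Let $\mathbf T=[\,\mathbf I\ \ {-\mathbf 1}\,]\in\mathbb R^{n\times(n+1)}$. As in linear programming, $\mathbf T$ serves to express free variables through nonnegative ones.

**Theorem 2.** Every ELCP can be rewritten as an LCP. More precisely, consider the LCP (1) of order $p+m+n+1$ with

$$\mathbf M=\begin{bmatrix}\mathbf 0&\mathbf 0&\mathbf A\mathbf T\\ \mathbf S&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf 0\end{bmatrix},\qquad 
\mathbf q=\begin{bmatrix}-\mathbf c\\ -\mathbf 1\\ \mathbf 0\end{bmatrix},\qquad 
\mathbf z=\begin{bmatrix}\mathbf y\\ \mathbf u\\ \boldsymbol\xi\end{bmatrix}, \tag{4}$$

where $\mathbf y\in\mathbb R^p$, $\mathbf u\in\mathbb R^m$ and $\boldsymbol\xi\in\mathbb R^{n+1}$. Then $\mathbf x$ solves the ELCP (2)–(3) if and only if $\mathbf x=\mathbf T\boldsymbol\xi$ for some solution $\mathbf z$ of this LCP.

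**PROOF.** If $\mathbf x=\mathbf T\boldsymbol\xi$, then $\mathbf w=\mathbf M\mathbf z+\mathbf q$ has the three blocks

$$\mathbf w=(\mathbf A\mathbf x-\mathbf c,\ \ \mathbf S\mathbf y-\mathbf 1,\ \ \mathbf 0).$$

Let $\mathbf z$ solve the LCP and put $\mathbf x=\mathbf T\boldsymbol\xi$. From $\mathbf w\geqslant\mathbf 0$ we get $\mathbf A\mathbf x\geqslant\mathbf c$ and $\mathbf S\mathbf y\geqslant\mathbf 1$. So every $\phi_j$ contains an index $i$ with $y_i>0$, and complementarity gives $(\mathbf A\mathbf x-\mathbf c)_i=0$. Thus $\mathbf x$ solves the ELCP.

Conversely, let $\mathbf x$ solve the ELCP. Take $\boldsymbol\xi=(\mathbf x+\tau\mathbf 1,\ \tau)$ with $\tau=\max_k|x_k|$, so that $\boldsymbol\xi\geqslant\mathbf 0$ and $\mathbf T\boldsymbol\xi=\mathbf x$. Take $\mathbf u=\mathbf 0$, and let $y_i=1$ if $(\mathbf A\mathbf x-\mathbf c)_i=0$ and $y_i=0$ otherwise. Every $\phi_j$ contains an index with zero surplus, so $\mathbf S\mathbf y\geqslant\mathbf 1$. Hence $\mathbf w,\mathbf z\geqslant\mathbf 0$ and $\mathbf w^T\mathbf z=\mathbf y^T(\mathbf A\mathbf x-\mathbf c)=0$. $\square$

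Theorem 3 of (De Schutter *et al.*, 2002*a*) is the special case of bounded surplus variables. "Rewritten" has the same meaning in both results: the LCP is given explicitly, and a linear map takes its solution set onto the whole solution set of the ELCP.

## 4. CONSEQUENCES FOR ELCP ALGORITHMS

### 4.1 *Mixed integer formulation*

When bounds are available, the mixed integer problem of (De Schutter *et al.*, 2002*a*) is recovered by the substitution $\boldsymbol\delta=\mathbf 1-\mathbf y$.

**Corollary 3.** Let $X\subseteq\mathbb R^n$, and let $\mathbf D$ be a diagonal matrix with $\mathbf A\mathbf x-\mathbf c\leqslant\mathbf D\mathbf 1$ for all $\mathbf x\in X$. Consider the system

$$\boldsymbol\delta\in\{0,1\}^p,\qquad \mathbf 0\leqslant\mathbf A\mathbf x-\mathbf c\leqslant\mathbf D\boldsymbol\delta,\qquad \mathbf S(\mathbf 1-\boldsymbol\delta)\geqslant\mathbf 1 . \tag{5}$$

If $(\mathbf x,\boldsymbol\delta)$ satisfies (5), then $\mathbf x$ solves the ELCP (2)–(3). Every solution of the ELCP that lies in $X$ arises in this way.

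**PROOF.** Under (5), each $\phi_j$ contains an index $i$ with $\delta_i=0$, and that index has zero surplus. Given a solution $\mathbf x\in X$, take the 0–1 vector $\mathbf y$ from the proof of Theorem 2. Then $\boldsymbol\delta=\mathbf 1-\mathbf y$ satisfies (5). $\square$

Such a matrix $\mathbf D$ exists for every bounded $X$. So Theorem 2 and Corollary 3 also give Theorem 4 of (De Schutter *et al.*, 2002*a*), which obtains the solutions in a bounded region from a mixed integer problem or an LCP.

The route through linear systems with binary variables cannot give Theorem 2 in general. It already fails for the max-plus equation $(-x_1)\oplus(-x_2)=0$. This is an instance of the recession cone obstruction of Jeroslow and Lowe (1984), and we include the short argument.

**Proposition 4.** Let $E\subseteq\mathbb R^2$ be the solution set of the ELCP $\mathbf x\geqslant\mathbf 0$, $x_1x_2=0$. Then $E$ is not the projection onto $\mathbf x$ of the solution set of a finite system $\mathbf F\mathbf x+\mathbf G\mathbf v+\mathbf H\boldsymbol\delta\leqslant\mathbf g$ with $\mathbf v$ real and $\boldsymbol\delta$ binary.

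**PROOF.** Suppose it is. After Fourier–Motzkin elimination of $\mathbf v$ we may assume that the system reads $\mathbf F\mathbf x+\mathbf H\boldsymbol\delta\leqslant\mathbf g$. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. For every $t\geqslant0$ we have $t\mathbf e_1\in E$, so $t\,\mathbf F\mathbf e_1\leqslant\mathbf g-\mathbf H\boldsymbol\delta$ for one of finitely many $\boldsymbol\delta$. Hence $\mathbf F\mathbf e_1\leqslant\mathbf 0$. Since $\mathbf e_2\in E$, some binary $\boldsymbol\delta$ satisfies $\mathbf F\mathbf e_2+\mathbf H\boldsymbol\delta\leqslant\mathbf g$. Adding the last two inequalities gives $\mathbf e_1+\mathbf e_2\in E$, a contradiction. $\square$

### 4.2 *Quadratic programming formulation*

An LCP can be approached by minimizing $\mathbf w^T\mathbf z$ subject to its linear constraints. For (4), setting $\mathbf u=\mathbf 0$ and returning to the variable $\mathbf x$ gives

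$$\min_{\mathbf x,\mathbf y}\ \mathbf y^T(\mathbf A\mathbf x-\mathbf c)\quad\text{subject to}\quad \mathbf A\mathbf x\geqslant\mathbf c,\quad \mathbf S\mathbf y\geqslant\mathbf 1,\quad \mathbf y\geqslant\mathbf 0 . \tag{6}$$

By the proof of Theorem 2, the solutions of the ELCP are exactly the $\mathbf x$-parts of the feasible points of (6) with objective value 0. No constraint couples $\mathbf x$ and $\mathbf y$, and fixing either vector leaves a linear program. The problem is in general non-convex, so a local method need not reach the value 0.

## 5. COMPARISON OF THE TWO REDUCTIONS

The table compares the two constructions for the ELCP (2)–(3).

| | De Schutter *et al.* (2002*a*) | Theorem 2 |
|---|---|---|
| Hypothesis | bounded surplus variables | none |
| Additional data | $p$ upper bounds | none |
| Intermediate problem | mixed integer feasibility | none |
| Blocks of $\mathbf M$ | $6\times6$, nine nonzero | $3\times3$, two nonzero |
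| Order of the LCP | $3p+2n+m$ | $p+m+n+1$ |

The benchmark in (De Schutter *et al.*, 2002*a*) is the factorization $\mathbf P\otimes\mathbf Q=\mathbf C$ of a real $\ell\times\ell$ matrix, where $\mathbf P$ is $\ell\times2$, $\mathbf Q$ is $2\times\ell$, and their entries lie in a given bounded interval. Here $n=4\ell$, $p=2\ell^2+8\ell$ and $m=\ell^2$. The earlier LCP has order $7\ell^2+32\ell$, while (4) has order $3\ell^2+12\ell+1$. For $\ell=10$ these orders are 1020 and 421.

With Theorem 2 the $8\ell$ interval constraints may also be dropped. An LCP of order $3\ell^2+4\ell+1$ then describes all real factorizations of this shape. These figures concern problem size only; we have not measured running times.

## 6. CONCLUSIONS AND FUTURE RESEARCH

One multiplier per inequality and one covering inequality per index set turn any ELCP into a standard LCP. This shortens the proof of the theorem of De Schutter, Heemels and Bemporad and removes its boundedness hypothesis.

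The LCP (4) is not strictly feasible, because the last block of $\mathbf w$ vanishes identically, and its matrix is not positive definite. Solvers that rely on either property therefore do not apply directly. It remains to be tested whether (4) or (6) gives faster solution methods for the ELCPs that arise from discrete event systems.
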